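\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\rmd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Phase transitions for Langevin dynamics with arbitrarily weak
distribution-dependent forces and failure of uniform in time propagation of chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider second-order Langevin dynamics of McKean--Vlasov type in a
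confinement potential whose Hessian lies between $\kappa>0$ and $L$. For large
friction $\gamma$, interaction forces below a dimension-free Lipschitz threshold
are known to preserve convergence to a unique equilibrium. We show that the
restriction on the friction cannot be removed. If
$\gamma\le c_*(\sqrt L-\sqrt\kappa)$, then, with $\gamma,\kappa,L$ fixed,
arbitrarily weak interactions produce several invariant measures, periodic
solutions and a failure of uniform in time propagation of chaos in sufficiently
high dimension. This range of frictions is optimal up to the absolute constant
$c_*$. The proof constructs a strongly convex potential which acts as a gear train
and amplifies a weak torque. We also show that, for every friction, a Lipschitz
constant of order $(d\log d)^{-1/2}$ preserves convergence in dimension $d$.
\medskip

\noindent\textbf{\textit{Mathematics Subject Classification:}} 60H10, 60J60, 82C26, 82C31
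\end{abstract}

\section{Introduction}

The subject of this paper is the nonlinear diffusion on $\R^{2d}$ given by
\begin{equation}\label{eq:MV}
\begin{cases}
\rmd X_t=Y_t\,\rmd t,\\
\rmd Y_t=\big(-\nabla V(X_t)+\int\tilde b(X_t,z)\,\mu_t^x(\rmd z)-\gamma Y_t\big)\rmd t
+\sqrt{2\gamma}\,\rmd B_t ,
\end{cases}
\end{equation}
where $\mu_t$ is the law of $(X_t,Y_t)$, $\mu_t^x$ is its first marginal and
$\gamma>0$ is the friction. The confinement potential satisfies
$\kappa\le\nabla^2V\le L$. The interaction force $\tilde b$ has a small Lipschitz
constant $\eps$ and need not be a gradient. The associated particle system is
\begin{equation}\label{eq:PS}
\begin{cases}
\rmd X^i_t=Y^i_t\,\rmd t,\\
\rmd Y^i_t=\big(-\nabla V(X^i_t)+N^{-1}\sum_{j=1}^N\tilde b(X^i_t,X^j_t)-\gamma Y^i_t\big)\rmd t
+\sqrt{2\gamma}\,\rmd B^i_t ,\qquad i=1,\dots,N.
\end{cases}
\end{equation}

Schuh \cite{Sc} proved global contraction for \eqref{eq:MV} and uniform in time
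propagation of chaos for \eqref{eq:PS}. Her theorems allow non-gradient forces,
and their smallness condition on $\eps$ does not involve the dimension. They also
cover non-convex potentials, but they need a large friction. In our setting
$\gamma^2>2(L-\kappa)^2/\kappa$ suffices. Without interaction, on the other hand,
\eqref{eq:MV} converges at a dimension-free rate for every $\gamma>0$. This
suggests the following question.
\begin{quote}
\emph{For an arbitrary friction, is there a dimension-free interaction strength
below which \eqref{eq:MV} has at least a unique equilibrium?}
\end{quote}

Each of the available methods gives up one part of this question. Synchronous
couplings \cite{BGM} give dimension-free results but restrict the friction.
Monmarch\'e \cite[Proposition 4]{Mo23} showed that $\gamma>\sqrt L-\sqrt\kappa$ is
the sharp condition for contraction in a quadratic norm. Its necessity concerns
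that method, and leaves open the number of equilibria. Functional inequalities for
non-equilibrium steady states \cite{MW,HKMR} also rest on contraction at large
distances. Hypocoercivity \cite{Vi} gives dimension-free results for every friction
\cite{Mo17,GM}, but it uses the Gibbs measure of \eqref{eq:PS}, and hence a
gradient structure. Its perturbative extension \cite{IOS} treats non-gradient
forces that are small in the supremum norm. Finally, Guillin, Le Bris and
Monmarch\'e \cite{GLM}, building on \cite{EGZ}, allow every friction, non-convex
potentials and non-gradient interactions of convolution type. Their admissible
Lipschitz constant is exponentially small in $d$, see
\cite[(2.8) and Theorem 3.1]{GLM}.

Our main result is that the answer is no. There is an absolute constant $c_*>0$
such that, whenever
\begin{equation}\label{eq:low}
0<\gamma\le c_*(\sqrt L-\sqrt\kappa),
\end{equation}
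arbitrarily weak interactions can create several invariant measures. Arbitrarily
weak \emph{linear} interactions can create periodic solutions and destroy uniform
in time propagation of chaos. Non-uniqueness and periodicity are known for other
McKean--Vlasov equations, see e.g.\ \cite{DT,Sch}. The point here is that the
potential is strongly convex and that $\gamma,\kappa,L$ stay fixed while
$\eps\to0$. We complement this by a lower bound on the critical interaction
strength $\eps_*(d)$ which is polynomial in $d$. Altogether,
\[
\begin{array}{ll}
\eps_*(d)\ge \bar c\,(d\log(2d))^{-1/2}&\text{for every }\gamma>0,\\[2pt]
\inf_d\eps_*(d)>0&\text{if }\gamma>\sqrt L-\sqrt\kappa,\\[2pt]
\lim_{d\to\infty}\eps_*(d)=0&\text{if }\gamma\le c_*(\sqrt L-\sqrt\kappa).
\end{array}
\]
The middle line is essentially known from \cite{BGM,Mo23}. We determine neither the
best constant $c_*$ nor the speed at which $\eps_*(d)$ tends to zero.

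The construction borrows several ideas from physics. A rotating absorber amplifies
waves of large angular momentum, as observed by Zel'dovich \cite{Ze}, see also
\cite{AJ}. Many weakly coupled oscillators act as a Gaussian bath with memory
\cite{FKM}. Our recursion for correlation and response has the form of the
mode-coupling equations \cite{BCKM}. Concatenation of thermal machines as a means
of amplifying a bias appears in \cite{SMSB}. Our task is to carry out an unlimited
amplification inside a potential with fixed Hessian bounds, while every coordinate
is damped, and to control the resulting system for all times.

\paragraph{Notation:} We write $\mathcal W_p$ for the $L^p$ Wasserstein distance
and $\hat f(\omega)=\int_\R e^{-i\omega t}f(t)\rmd t$. Convolutions are in time. We
identify $\R^{2q}$ with $\CC^q$ and write $\langle z,z'\rangle=\re(\bar zz')$. A
complex Brownian motion has independent standard real and imaginary parts. We fix a
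smooth $\vartheta:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on
$[2,\infty)$. All initial laws and all invariant measures of \eqref{eq:MV} have
finite second moments.

\paragraph{Outline of the paper:} Section~\ref{sec:cl} treats the classical
Langevin dynamics and describes the construction informally. Section~\ref{sec:nl}
contains the results for \eqref{eq:MV}. The construction is made precise in
Section~\ref{sec:net}, and Section~\ref{sec:poc} concerns propagation of chaos. All
proofs are collected in Section~\ref{sec:proofs}.

\section{Classical Langevin dynamics with a weak non-gradient force}\label{sec:cl}

\subsection{Framework and result}

Fix $0<\kappa<L$.

\begin{assumption}\label{ass:V}
The potential $V:\R^d\to\R$ is smooth, its derivatives of order at least two are
bounded, and $\kappa\,\mathrm{Id}\le\nabla^2V\le L\,\mathrm{Id}$.
\end{assumption}

We begin with $\tilde b(x,z)=Ax$ for an antisymmetric matrix $A$, that is, with
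\begin{equation}\label{eq:cl}
\rmd X_t=Y_t\,\rmd t,\qquad
\rmd Y_t=(-\nabla V(X_t)+AX_t-\gamma Y_t)\rmd t+\sqrt{2\gamma}\,\rmd B_t .
\end{equation}
For $A=0$, each position coordinate has variance at most $1/\kappa$ in equilibrium.

\begin{theorem}[Steady states with large variance]\label{thm:cl}
There is an absolute constant $c_*>0$ with the following property. Suppose
\eqref{eq:low} holds and let $\eps>0$. Then there are $d$, a potential $V$
satisfying Assumption~\ref{ass:V} and an antisymmetric $A$ with $\|A\|\le\eps$ such
that \eqref{eq:cl} has a unique invariant measure, and under this measure some
position coordinate has variance at least $1/\eps$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:pfmain}.
\end{proof}

In particular, no bound on $\|A\|$ by a positive constant gives a dimension-free
Poincar\'e inequality for these steady states.

\subsection{Construction of the potential}

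The following description is heuristic and is not used in the proofs. For a planar
oscillator $y\in\CC$, the friction and a weak torque combine to
$-\gamma(\dot y-i\Omega y)$ with $\Omega=\eps/\gamma$. This is the friction exerted
by a heat bath that rotates at the small angular velocity $\Omega$.

Take $n$ such oscillators and couple a new oscillator $z$ to them through the
potential $-\lambda\langle z,n^{-1/2}\sum_iy_i^p\rangle$. Turning all $y_i$ by an
angle turns the sum by $p$ times that angle. So for large $n$, the oscillator $z$
feels a second bath, which rotates at angular velocity $p\Omega$. Its own bath is
at rest and slows it down. If the friction due to the second bath is $2\gamma/p$,
the net angular velocity is about $2\Omega$. For large odd $p$ this extra friction
hardly changes the spectrum of $z$, and by resonance it requires only
$\lambda=O(\gamma)$.

We now take many copies of the whole system and repeat. Every oscillator takes part
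in at most two couplings, so the Hessian bounds do not deteriorate. After
$O(\log(1/\eps))$ generations, the bath rotates faster than the natural frequency of
the next oscillator and feeds energy into it. We tune the last coupling so that
this gain almost cancels the friction.

\section{Nonlinear Langevin dynamics of McKean--Vlasov type}\label{sec:nl}

\begin{assumption}\label{ass:b}
For all $x,z,x',z'\in\R^d$, we have
$|\tilde b(x,z)-\tilde b(x',z')|\le\eps(|x-x'|+|z-z'|)$.
\end{assumption}

We call \eqref{eq:MV} \emph{ergodic} if it has an invariant measure to which every
solution converges in $\mathcal W_1$. For fixed $\kappa,L,\gamma$, let $\eps_*(d)$
be the supremum of all $\eps$ for which Assumptions~\ref{ass:V} and~\ref{ass:b}
imply ergodicity in dimension $d$. Adding independent harmonic coordinates shows
that $\eps_*$ is non-increasing.

\begin{theorem}[Phase transitions for arbitrarily weak interactions]\label{thm:main}
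Suppose \eqref{eq:low} holds and let $\eps>0$. For each of the following statements
there are $d$, $V$ and a smooth $\tilde b$, satisfying Assumptions~\ref{ass:V}
and~\ref{ass:b}, for which it is true.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:MV} has at least two invariant measures.
\item[(ii)] The force $\tilde b$ is linear, and \eqref{eq:MV} has a solution whose
law is periodic in time and not constant.
\end{enumerate}
In particular, $\eps_*(d)\to0$ as $d\to\infty$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:pfmain}.
\end{proof}

The next two results show that high dimension and low friction are both needed.

\begin{theorem}[Convergence for every friction]\label{thm:pos}
For every $\gamma>0$ there is $\bar c=\bar c(\kappa,L,\gamma)>0$ such that the
following holds. Under Assumptions~\ref{ass:V} and~\ref{ass:b} with
$\eps\le\bar c\,(d\log(2d))^{-1/2}$, equation \eqref{eq:MV} has a unique invariant
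measure $\mu_\infty$, and every solution satisfies
$\mathcal W_1(\mu_t,\mu_\infty)=O(e^{-\bar ct/\log(2d)})$ as $t\to\infty$.
\end{theorem}

\begin{proposition}[Large friction, cf.\ \cite{BGM,Mo23}]\label{prop:high}
If $\gamma>\sqrt L-\sqrt\kappa$, then $\inf_d\eps_*(d)>0$.
\end{proposition}

\begin{proof}
Both results are proved in Section~\ref{sec:pfpos}.
\end{proof}

\begin{remark}
Without interaction, the friction $\gamma=2\sqrt\kappa$ gives the accelerated $L^2$
rate of order $\sqrt\kappa$ \cite{CLW}. This friction satisfies \eqref{eq:low} as
soon as $L/\kappa$ exceeds an absolute constant.
\end{remark}

\begin{remark}
The phase transition is caused by the noise. If the Brownian motion is removed from
\eqref{eq:MV}, the term $\gamma d$ disappears from \eqref{eq:lyap} below. All
solutions then converge to one Dirac mass, for every friction and under a
dimension-free condition on $\eps$.
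\end{remark}

\section{Networks and gluing}\label{sec:net}

In this section the Hessian is normalised to be close to the identity. We fix
parameters $H\ge4$, $0<\gamma\le1/(4H)$ and $0<\eps\le\gamma/4$.

\subsection{Networks}

Put $P_a(\omega)=a-\omega^2+i\gamma\omega$. If
\begin{equation}\label{eq:stable}
\re a\ge1/2,\qquad|\im a|\le\gamma/2,
\end{equation}
then $P_a$ has no real zero. By continuity from $a=1$, both zeros lie in the upper
half-plane. Hence $\ddot y+\gamma\dot y+ay=0$ is exponentially stable, and
$1/P_a=\hat r_a$ for its Green function $r_a$, which vanishes on $(-\infty,0]$.

A \emph{network} consists of $a_1,\dots,a_q\in\CC$ and a smooth function
$U:\CC^q\to\R$ with bounded derivatives such that
\begin{enumerate}
\item[(N1)] $|\re a_j-1|\le H\gamma$ and $|\im a_j|\le\eps$ for all $j$;
\item[(N2)] $|\nabla^2U(x)[v,v]|\le H\gamma\,(|v_1|^2+2\sum_{j\ge2}|v_j|^2)$ for all $x,v$;
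\item[(N3)] $U$ is invariant under the maps $T_\theta x=(e^{ik_j\theta}x_j)_j$,
$\theta\in\R$, for some rational numbers $k_j$ with $k_1=1$.
\end{enumerate}
We call $x_1$ the \emph{root}. A network defines an equation \eqref{eq:cl} with
$d=2q$ through
\begin{equation}\label{eq:VA}
V(x)=\frac12\sum_j\re a_j\,|x_j|^2-U(x),\qquad (Ax)_j=-i(\im a_j)\,x_j .
\end{equation}
Here $\|\nabla^2V-\mathrm{Id}\|\le3H\gamma$, and $A$ is antisymmetric with
$\|A\|\le\eps$.

We also let an input force $w$ act on the root. Let $B_1,\dots,B_q$ be independent
two-sided complex Brownian motions on some probability space. A \emph{driven
solution} is a pair of continuous processes $(x,w)$ indexed by $\R$ with $|w|\le1$
and
\begin{equation}\label{eq:driven}
x_j=G_j+r_{a_j}*\big(\nabla_jU(x)+1_{\{j=1\}}w\big),\qquad
G_j(t)=\sqrt{2\gamma}\int_{-\infty}^tr_{a_j}(t-s)\,\rmd B_j(s).
\end{equation}
The input may depend on the noise in any way.

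\begin{definition}
Let $C,R:\R\to\CC$ be continuous and exponentially decaying, with $C(0)>0$ and
$R=0$ on $(-\infty,0]$. The pair $(C,R)$ is \emph{realisable} if there is a sequence
of networks, each with a continuous process $\zeta$ that is a function of its
Brownian motions only, such that
\begin{enumerate}
\item[(R1)] $\zeta$ is stationary and integrable, and $e^{i\theta}\zeta$ has the same
law as $\zeta$ for all $\theta$;
\item[(R2)] for each $t$, the pair $(\zeta_0,\zeta_t)$ converges in law along the
sequence to a centred Gaussian pair with $\frac12\E|\zeta_0|^2=C(0)$ and
$\frac12\E[\zeta_t\bar\zeta_0]=C(t)$;
\item[(R3)] the error $\mathsf e=\sup\,\sup_t\E|x_1(t)-\zeta_t-(R*w)(t)|$ tends to
zero along the sequence, where the first supremum is over all driven solutions.
\end{enumerate}
We always write $c=C/C(0)$ and $\sigma^2=2C(0)$.
\end{definition}

Taking $q=1$ and $U=0$ shows that, for $a$ as in (N1), the pair given by
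\begin{equation}\label{eq:leaf}
\hat R=1/P_a,\qquad\hat C=2\gamma|\hat R|^2
\end{equation}
is realisable.

\subsection{Gluing}

Fix an odd integer $p\ge3$. Let $(Z,Z')$ be a rotation invariant complex Gaussian
pair with $\E|Z|^2=\E|Z'|^2=1$ and $\E[Z\bar Z']=c$. The complex Hermite polynomials
$\mathsf H_{j,k}$ of It\^o \cite{It} form an orthogonal basis for the law of $Z$.
They satisfy $\mathsf H_{j,0}(z)=z^j$,
$\partial\mathsf H_{j,k}=j\mathsf H_{j-1,k}$,
$\bar\partial\mathsf H_{j,k}=k\mathsf H_{j,k-1}$ and
\[
\E\big[\mathsf H_{j,k}(Z)\overline{\mathsf H_{j',k'}(Z')}\big]
=1_{\{(j,k)=(j',k')\}}\,j!\,k!\,c^j\bar c^{\,k}.
\]
A function $\phi\in C_c^\infty(\CC;\CC)$ with $\phi(e^{i\theta}z)=e^{ip\theta}\phi(z)$
involves only the $\mathsf H_{p+j,j}$. So there are $\alpha_j\ge0$ with
\begin{equation}\label{eq:xi}
\begin{aligned}
\xi(c)&:=\E[\phi(Z)\overline{\phi(Z')}]=\textstyle\sum_{j\ge0}\alpha_jc^{p+j}\bar c^{\,j},\\
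\xi_1(c)&:=\E[\partial\phi(Z)\overline{\partial\phi(Z')}]=\partial\xi(c),\qquad
\xi_2(c):=\E[\bar\partial\phi(Z)\overline{\bar\partial\phi(Z')}]=\bar\partial\xi(c).
\end{aligned}
\end{equation}
As $\Lambda\to\infty$, $z^p\vartheta(|z|/\Lambda)$ tends to $z^p$ in the Gaussian
Sobolev space $H^1$. We can therefore fix a multiple $\phi$ of such a function with
$\alpha_0=1$ and $\sum_{j\ge1}(p+2j)\alpha_j\le1$. Then $\xi$ is $C^1$ on the closed
unit disc and
\begin{equation}\label{eq:xibound}
|\xi(c)|\le2|c|^p,\qquad|\xi_1(c)-pc^{p-1}|+|\xi_2(c)|\le|c|^{p-1}.
\end{equation}
Let $\ell=\ell(p)\ge1$ be a Lipschitz constant of $\phi$.

Given a realisable pair $(C,R)$, put $\varphi(y)=\sigma\phi(y/\sigma)$. Take $n$
copies $x^1,\dots,x^n$ of a network from the realising sequence, with roots
$y_1,\dots,y_n$. Add a new root $z$ with coefficient $a$. For $\lambda\ge0$ and
$\delta>0$ define
\begin{equation}\label{eq:glue}
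\begin{gathered}
U_+=\sum_{i=1}^nU(x^i)+\Psi(z,\Xi),\qquad \Xi=n^{-1/2}\sum_{i=1}^n\varphi(y_i),\\
\Psi(z,\Xi)=\lambda\,\vartheta(\delta\log\varrho)\,\langle z,\Xi\rangle,\qquad
\varrho=(1+|z|^2+|\Xi|^2)^{1/2}.
\end{gathered}
\end{equation}
The cutoff varies on a logarithmic scale, so that it creates no attractors of its
own. The correlation and response of the bath $\Xi$ will be
\begin{equation}\label{eq:bath}
C_b=C(0)\,\xi(c),\qquad R_b=\xi_1(c)R+\xi_2(c)\bar R .
\end{equation}
For $g\ge0$ define the closed set
$K_g=\{\omega^2-i\gamma\omega+g'\hat R_b(\omega):\omega\in\R,\ 0\le g'\le g\}$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $(C,R)$ be realisable and let $a$ be as in \textup{(N1)}. Suppose that
$3\lambda\ell^2\le H\gamma$ and that $a\notin K_g$, where $g=\lambda^2$. Then the
pair $(C_+,R_+)$ given by
\begin{equation}\label{eq:rec}
\hat R_+=\frac1{P_a-g\hat R_b},\qquad\hat C_+=|\hat R_+|^2(2\gamma+g\hat C_b)
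\end{equation}
is realisable.
\end{lemma}

Iterating this lemma gives the main step of the paper.

\begin{proposition}[Amplification]\label{prop:amp}
There are absolute constants $H\ge4$ and $\gamma_0\in(0,1/(4H)]$ with the following
property. For all $\gamma\le\gamma_0$ and $0<\eps\le\gamma/4$ there are
$\omega_*\ne0$, $M_0<\infty$ and a sequence of realisable pairs along which
\[
C(0)\to\infty,\qquad|\hat R(\omega_*)|\to\infty,\qquad
Q:=\Big|\int R\,\bar c\,\rmd t\Big|\to\infty,\qquad\int|R|\,|c|\,\rmd t\le M_0Q .
\]
\end{proposition}

\begin{proof}
The lemma is proved in Section~\ref{sec:pfglue} and the proposition in
Section~\ref{sec:pfamp}.
\end{proof}

\section{Failure of uniform in time propagation of chaos}\label{sec:poc}

Let $\mu_t^N$ be the law of \eqref{eq:PS} started from $\mu_0^{\otimes N}$. Let
$\mathcal W_{1,\ell_N^1}$ be the $L^1$ Wasserstein distance for the metric
$N^{-1}\sum_i(|x^i-\bar x^i|+|y^i-\bar y^i|)$. For large friction and weak
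interaction, \cite[Section 5]{Sc} gives
$\sup_t\mathcal W_{1,\ell_N^1}(\mu_t^{\otimes N},\mu_t^N)=O(N^{-1/2})$.

\begin{theorem}\label{thm:poc}
The example and the periodic solution in Theorem~\ref{thm:main}\textup{(ii)} can be
chosen such that
\[
\limsup_{t\to\infty}\mathcal W_{1,\ell_N^1}(\mu_t^{\otimes N},\mu_t^N)\ge1
\qquad\text{for every }N\ge1 .
\]
\end{theorem}

\begin{proof}
See Section~\ref{sec:pfmain}.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:glue}}\label{sec:pfglue}

The constants $M,\beta>0$ may change from line to line. They do not depend on
$\delta$, $n$, the member of the realising sequence or the driven solution. For a
process $X$ we write $\|X\|=\sup_t(\E|X_t|^2)^{1/2}$. If $\|X\|<\infty$, then almost
surely $\int_{-\infty}^te^{\beta s}|X_s|\rmd s<\infty$ for all $t$ and $\beta>0$.
This justifies the pathwise convolutions below. We first choose $\delta$ small, then
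$n\ge1/\delta$ large, and then a network far enough along the sequence.

\smallskip\noindent\textit{Step 1: \eqref{eq:glue} is a network.}
Condition (N1) is clear. For (N3), divide the numbers $k_j$ of each copy by $p$. We
have $\|\nabla^2\Psi\|\le\lambda(1+O(\delta))\le2\lambda$, and $\Xi$ is
$\ell$-Lipschitz. Let $v$ and $v_i$ be increments of $z$ and $y_i$. The Hessian form
of $\Psi(z,\Xi)$ is then bounded in absolute value by
\[
2\lambda|v|^2+\big(2\lambda\ell^2+n^{-1/2}\|\nabla\Psi\|_\infty\|\varphi''\|_\infty\big)\sum_i|v_i|^2
\le H\gamma\Big(|v|^2+\sum_i|v_i|^2\Big)
\]
for large $n$. Adding (N2) for the copies gives (N2) for $U_+$.

\smallskip\noindent\textit{Step 2: resolvents.}
Let $\theta\in[0,1]$. The function $\hat R_b$ is bounded and holomorphic in a
half-plane $\{\im\omega<\beta\}$, so the zeros of $P_a-\theta^2g\hat R_b$ there stay
in a bounded set. None is real, since $a\notin K_g$. For $\theta=0$ none lies in the
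lower half-plane, and by the argument principle the same holds for all $\theta$. By
compactness, after decreasing $\beta$,
\[
|P_a-\theta^2g\hat R_b|^{-1}\le M(1+|\omega|)^{-2}\qquad\text{on }\{\im\omega\le\beta\}.
\]
Shifting the contour shows that $(P_a-\theta^2g\hat R_b)^{-1}=\hat\rho_\theta$,
where $\rho_\theta$ is continuous, vanishes on $(-\infty,0]$ and satisfies
$|\rho_\theta(t)|\le Me^{-\beta t}$ uniformly in $\theta$. In particular
$R_+=\rho_1$ and $C_+$ decay exponentially.

\smallskip\noindent\textit{Step 3: the bath.}
Consider a driven solution of the new network with input $w$. Put
$f=\nabla_z\Psi(z,\Xi)$ and $h=\nabla_\Xi\Psi(z,\Xi)$. These processes are bounded
by a constant depending on $\delta$, and in this step the $O$-terms may depend on
$\delta$. Copy $i$ receives the input $w_i=n^{-1/2}\varphi'(y_i)^Th$, where
$\varphi'$ is the real differential. For large $n$ we have $|w_i|\le1$. So by (R3),
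\[
y_i=\zeta_i+R*w_i+e_i,\qquad\big\|\,|e_i|\wedge1\big\|\le\sqrt{\mathsf e},
\]
with i.i.d.\ processes $\zeta_i$. Since $\varphi,\varphi',\varphi''$ are bounded,
\begin{align*}
\varphi(y_i)&=\varphi(\zeta_i)+\varphi'(\zeta_i)(R*w_i)+O(|e_i|\wedge1+n^{-1}),\\
w_i&=n^{-1/2}\varphi'(\zeta_i)^Th+O\big(n^{-1/2}(|e_i|\wedge1)+n^{-1}\big).
\end{align*}
Put $S=n^{-1/2}\sum_i\varphi(\zeta_i)$. Up to an error of norm
$O(\sqrt{n\mathsf e}+n^{-1/2})$, we obtain
\[
\Xi(t)\approx S(t)+\int_0^\infty k(t,s)h(t-s)\,\rmd s,\qquad
k(t,s)=\frac1n\sum_i\varphi'(\zeta_i(t))\,R(s)\,\varphi'(\zeta_i(t-s))^T .
\]
By independence, $k(t,s)-\E k(t,s)$ has $L^2$ norm $O(|R(s)|n^{-1/2})$. The mean
does not depend on $t$ and is bounded by $\ell^2|R(s)|$.

To find the limit of the mean, note that
$\phi'v=\partial\phi\,v+\bar\partial\phi\,\bar v$ and
$\phi'^{\,T}v=\overline{\partial\phi}\,v+\bar\partial\phi\,\bar v$. The coefficient
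of $\bar v$ in $\phi'(Z)R\,\phi'(Z')^Tv$ is multiplied by $e^{2ip\theta}$ when
$(Z,Z')$ is rotated by $\theta$, so it has mean zero. The coefficient of $v$ has
mean $\xi_1(c)R+\xi_2(c)\bar R$. Hence (R2) gives $\E k(t,s)\to R_b(s)$ along the
sequence. Since $h$ is bounded, dominated convergence and our order of choices give
\begin{equation}\label{eq:Xi}
\Xi=S+R_b*h+\Delta,\qquad\|\Delta\|\le\delta,
\end{equation}
uniformly over driven solutions. Moreover $\|S\|\le\|\varphi\|_\infty$, because
$\E\varphi(\zeta_i)=0$ by (R1).

\smallskip\noindent\textit{Step 4: a moment bound independent of $\delta$.}
For a constant $\theta\in[0,1]$ put $f_\theta=f-\lambda\theta\Xi$ and
$h_\theta=h-\lambda\theta z$. By \eqref{eq:driven}, $z=G+r_a*(f+w)$, where $G$ is the
Gaussian process of the new root. In particular $\|\varrho\|<\infty$. Inserting
\eqref{eq:Xi} and solving the linear equation for $z$ gives
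\begin{equation}\label{eq:z}
z=G+\rho_\theta*\big(\theta^2gR_b*G+\lambda\theta S+w
+f_\theta+\lambda\theta\Delta+\lambda\theta R_b*h_\theta\big).
\end{equation}
Almost surely, this holds for all $\theta$ simultaneously. Together with
\eqref{eq:Xi} it yields
\begin{equation}\label{eq:rho}
\varrho(t)\le\Gamma(t)+M\int_0^\infty e^{-\beta s}(|f_\theta|+|h_\theta|)(t-s)\,\rmd s,
\end{equation}
where the process $\Gamma$ does not depend on $\theta$ and $\|\Gamma\|\le M$.

Fix $t$ and the value of $\beta$ in \eqref{eq:rho}. We apply \eqref{eq:rho} pathwise
with
\[
\theta=\vartheta(\delta\log\varrho_*),\qquad
\varrho_*^2=\beta\int_0^\infty e^{-\beta s}\varrho(t-s)^2\rmd s .
\]
Differentiating $\Psi$ and using $u(1+|\log u|)\le1+u^2$ for $u>0$, we find
\[
|f_\theta|+|h_\theta|\le M\delta\varrho\,\big(1+|\log(\varrho/\varrho_*)|\big)
\le M\delta\,(\varrho_*+\varrho^2/\varrho_*).
\]
Thus $\varrho(t)\le\Gamma(t)+M\delta\varrho_*$. Since
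$\E\varrho_*^2\le\|\varrho\|^2$, this gives $\|\varrho\|\le M+M\delta\|\varrho\|$.
Hence $\|\varrho\|\le M$ for small $\delta$.

\smallskip\noindent\textit{Step 5: conclusion.}
The processes $f_1,h_1$ vanish where $\varrho\le e^{1/\delta}$ and are bounded by
$M\varrho$. By Step 4, $\E(|f_1|+|h_1|)\le Me^{-1/\delta}$ at all times. So
\eqref{eq:z} with $\theta=1$ proves (R3), as $\delta\to0$, for
\[
\zeta_+=(G+gR_+*R_b*G)+\lambda R_+*S .
\]
This process depends only on the Brownian motions and satisfies (R1). Its two terms
are independent. The first is Gaussian with spectral density $2\gamma|\hat R_+|^2$,
because $\hat r_a(1+g\hat R_+\hat R_b)=\hat R_+$. The second is a normalised sum of
$n$ i.i.d.\ centred and uniformly bounded processes. By (R2) and \eqref{eq:xi}, its
covariance converges to the one with spectral density $g|\hat R_+|^2\hat C_b$.
Lindeberg's central limit theorem gives (R2) for $\zeta_+$.\qed

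\subsection{Proof of Proposition~\ref{prop:amp}}\label{sec:pfamp}

Here all $O$-terms have absolute constants. We choose first a large odd $p$, then
$H=H(p)$, and then $\gamma_0=\gamma_0(p)$. Put $\eta=p^{-2/3}$.

\smallskip\noindent\textit{Step 1: the harmonic oscillator.}
Define $c_0$ by $\hat c_0=2\gamma|P_1|^{-2}$. With $\omega_0^2=1-\gamma^2/4$,
\[
c_0(t)=e^{-\gamma|t|/2}\Big(\cos\omega_0t+\frac\gamma{2\omega_0}\sin\omega_0|t|\Big).
\]
For fixed $k\ge1$, averaging over the oscillation gives, as $\gamma\to0$,
\[
\gamma\int_\R|c_0|^k\rmd t\to j_k:=\frac4{k\pi}\int_0^\pi|\cos t|^k\rmd t,\qquad
\gamma\int_\R c_0^p\cos t\,\rmd t\to\frac{p+1}p\,j_{p+1}.
\]
Moreover $j_k\sim4\sqrt{2/\pi}\,k^{-3/2}$ as $k\to\infty$. Put $J=\int|c_0|^p$. For
large $p$ and $\gamma\le\gamma_0(p)$ we conclude that
\begin{equation}\label{eq:J}
\gamma J\ge p^{-3/2},\qquad\int|c_0|^{p/16}=O(J),\qquad\int c_0^{p+1}\ge0.9J,\qquad
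\int c_0^p\cos t\ge0.9J .
\end{equation}
We use the coupling $g_0=4\gamma/(pJ)\le4\gamma^2\sqrt p$ and take
$H=6\ell^2p^{5/8}$. The condition $3\lambda\ell^2\le H\gamma$ of
Lemma~\ref{lem:glue} then holds whenever $\lambda^2\le p^{3/4}g_0$. We also require
$\gamma_0\le\min(p^{-3/2},1/(4H))$, so that $g_0=O(\gamma/p)$. Finally, we note that
\begin{equation}\label{eq:P}
|P_1(\omega)|\ge\gamma(1+|\omega|)/3\qquad\text{for real }\omega .
\end{equation}

\smallskip\noindent\textit{Step 2: good pairs.}
Call a realisable pair \emph{good} if
\[
\hat R=\frac1{P_1-\Sigma},\qquad\hat C=|\hat R|^2(2\gamma+\mathcal N),\qquad
|\Sigma|\le\eta|P_1|,\qquad0\le\mathcal N\le\eta\gamma,
\]
and if the function $\Theta=2\im\Sigma+\omega\mathcal N$ satisfies
\[
\Omega:=\frac1{2\pi}\int|\hat R|^2\Theta\,\rmd\omega>0,\qquad|\Theta|\le4\gamma\Omega .
\]
The pair \eqref{eq:leaf} with $a=1-i\eps_0$ has $\Sigma=i\eps_0$, $\mathcal N=0$,
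$\Theta=2\eps_0$ and $\Omega=\eps_0C(0)/\gamma$. As $\eps_0\to0$ we have $C(0)\to1$.
So for small $\eps_0\in(0,\eps]$ this pair is good and $\Omega<p^{-3/4}$.

For a good pair, define $D$ by $\hat D=|\hat R|^2\Theta=2\im\hat R+\omega\hat C$.
Then $D(0)=\Omega$ and $D(-t)=\overline{D(t)}$. Since $\hat C=O(\omega^{-4})$ at
infinity, $C$ is continuously differentiable. The Fourier transform of
$R(t)-\overline{R(-t)}$ is $2i\im\hat R$, and therefore
\[
R=-C'+iD\qquad\text{on }(0,\infty).
\]
Thus $D$ measures the failure of the fluctuation--dissipation relation. By
\eqref{eq:bath} and the chain rule, $R_b=-C_b'+iD_b$ on $(0,\infty)$, where
\[
D_b=\xi_1(c)D-\xi_2(c)\bar D .
\]
Both $C_b$ and $D_b$ are conjugated under $t\mapsto-t$. Integration by parts gives
\begin{equation}\label{eq:Rb}
\hat R_b(\omega)=C_b(0)+i\int_0^\infty e^{-i\omega t}(D_b-\omega C_b)\,\rmd t,\qquad
2\im\hat R_b+\omega\hat C_b=\hat D_b .
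\end{equation}
The second identity is exact. It will make all errors in the recursion for $\Omega$
proportional to $\Omega$, however small $\Omega$ is.

\smallskip\noindent\textit{Step 3: the bath of a good pair.}
Put $v=1-c_0^2$ and $m=\max(|c|,|c_0|)$. Goodness gives $C(0)=1+O(\eta)$,
$\hat c=(1+O(\eta))\hat c_0$ and $|\hat D|\le3\Omega\hat c_0$. Both $\hat c/2\pi$ and
$\hat c_0/2\pi$ are probability densities. Under the latter, $e^{i\omega t}$ has mean
$c_0(t)$ and variance $v(t)$. Integrating $e^{i\omega t}-c_0(t)$ against
$\hat c-\hat c_0$ and against $\hat D$ yields
\[
|c-c_0|=O(\eta)\sqrt v,\qquad|D-\Omega c_0|\le3\Omega\sqrt v,
\]
and clearly $|D|\le3\Omega$. Furthermore,
\[
1-|c(t)|^2=\frac1{8\pi^2}\iint|e^{i\omega t}-e^{i\omega't}|^2\,
\hat c(\omega)\hat c(\omega')\,\rmd\omega\,\rmd\omega'\ge v(t)/2 .
\]
Hence $m^2\le1-v/2$ and $\sqrt v\,m^{p/2}\le\sqrt v\,e^{-pv/8}=O(p^{-1/2})$.

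Where $v\le1/2$ we have $1-v/2\le(1-v)^{1/4}$, so $m\le|c_0|^{1/4}$. Elsewhere
$m^2\le3/4$. By Plancherel's theorem, $\int m^2=O(1/\gamma)$. With \eqref{eq:J} we
obtain
\begin{equation}\label{eq:m}
\int m^{p/2-2}\le\int|c_0|^{p/16}+(3/4)^{p/4-2}\,O(1/\gamma)=O(J).
\end{equation}
By \eqref{eq:xibound},
\begin{align*}
|D_b-p\Omega c_0^p|
&\le|c|^{p-1}|D|+p|c|^{p-1}|D-\Omega c_0|+p\Omega|c^{p-1}-c_0^{p-1}|\\
&=O(\Omega)\,m^{p-2}\big(1+p\sqrt v+p^2\eta\sqrt v\big)
=O(p^{5/6}\Omega)\,m^{p/2-2}.
\end{align*}
Thus $g_0\|D_b-p\Omega c_0^p\|_{L^1}=O(p^{-1/6})\gamma\Omega$. Since
$g_0pJ=4\gamma$, \eqref{eq:J} gives for large $p$
\begin{equation}\label{eq:Db}
g_0\|D_b\|_{L^1}\le4.1\gamma\Omega,\qquad g_0\int c_0D_b\ge3.5\gamma\Omega,\qquad
g_0\hat D_b(1)\ge3.5\gamma\Omega .
\end{equation}
The last two quantities are real because $D_b(-t)=\overline{D_b(t)}$. From
\eqref{eq:xibound}, \eqref{eq:m} and \eqref{eq:Rb} we also get
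\begin{equation}\label{eq:Cb}
0\le g_0\hat C_b=O(\gamma/p),\qquad
|g_0\hat R_b(\omega)|\le2.05\gamma\Omega+O\big(\gamma(1+|\omega|)/p\big).
\end{equation}

\smallskip\noindent\textit{Step 4: iteration.}
Suppose $\Omega<p^{-3/4}$. By \eqref{eq:P} and \eqref{eq:Cb},
$|g_0\hat R_b|=O(p^{-3/4})|P_1|\le\eta|P_1|$. Hence $1\notin K_{g_0}$, and
Lemma~\ref{lem:glue} applies with $a=1$ and $g=g_0$. The new pair has
$\Sigma_+=g_0\hat R_b$ and $\mathcal N_+=g_0\hat C_b\le\eta\gamma$. By \eqref{eq:Rb},
$\Theta_+=g_0\hat D_b$. Parseval's identity and \eqref{eq:Db} give
\[
\Omega_+=\frac1{2\pi}\int(1+O(\eta))\frac{\hat c_0}{2\gamma}\,\Theta_+\,\rmd\omega
=\frac{g_0}{2\gamma}\int c_0D_b+O(\eta)\Omega\ \in\ [1.5\,\Omega,\,3\Omega].
\]
Also $|\Theta_+|\le4.1\gamma\Omega\le4\gamma\Omega_+$, so the new pair is good. After
finitely many steps we reach a good pair with $\Omega\ge p^{-3/4}$. From now on
$R_b$, $C_b$ and $K_g$ refer to this pair.

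\smallskip\noindent\textit{Step 5: approaching an instability.}
By \eqref{eq:Rb}, \eqref{eq:Db} and \eqref{eq:Cb},
\[
g_0\im\hat R_b(1)\ge\gamma\Omega,\qquad
|g_0\hat R_b(\omega)|\le3\gamma\Omega\quad\text{for }|\omega|\le1 .
\]
Put $g_1=\gamma/\im\hat R_b(1)$ and $\bar a=1+g_1\re\hat R_b(1)\in\R$. Then
$g_1\le g_0/\Omega\le p^{3/4}g_0$, $|\bar a-1|\le3\gamma$ and
$P_{\bar a}(1)=g_1\hat R_b(1)$. So the continuous function
$g\mapsto\operatorname{dist}(\bar a,K_g)$ vanishes at $g_1$. It is positive at $0$.
Choose $g<g_1$ for which it lies in $(0,\eps]$, and let
\[
a_*=\omega_*^2-i\gamma\omega_*+g_*\hat R_b(\omega_*),\qquad g_*\le g,
\]
be a point of $K_g$ nearest to $\bar a$. We have $\omega_*\ne0$, because
$|g_*\hat R_b(0)|\le3\gamma<|a_*|$.

For small $s>0$, let $a_s$ be the point of the segment $[a_*,\bar a]$ at distance $s$
from $a_*$. It satisfies (N1) and $\operatorname{dist}(a_s,K_g)=s$.
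Lemma~\ref{lem:glue} with $(a_s,g_*)$ gives a realisable pair $(C_s,R_s)$ with
\[
\sup_\omega|\hat R_s(\omega)|=|\hat R_s(\omega_*)|=1/s .
\]
Below, $M$ denotes constants that do not depend on $s$. Near $\omega_*$ we have
$|\hat R_s(\omega)|^{-1}\le s+M|\omega-\omega_*|$. Since
$\hat C_s\ge2\gamma|\hat R_s|^2$, it follows that $C_s(0)\ge1/(Ms)$. Differentiating
\eqref{eq:rec} in $s$ gives
\[
|\partial_s\log C_s(0)|\le2\,\Big|\frac1{2\pi}\int\hat R_s\hat c_s\,\rmd\omega\Big|=2Q_s .
\]
If $Q_s<1/(4s)$ for all small $s$, then $C_s(0)\le Ms^{-1/2}$, a contradiction. So
$Q_s\ge1/(4s)$ along a sequence $s\to0$. Finally,
\[
\|R_s\|_{L^2}^2\le\frac{C_s(0)}{2\gamma},\qquad
\|c_s\|_{L^2}^2\le\sup\hat c_s\le\frac M{s^2C_s(0)} .
\]
Hence $\int|R_s||c_s|\le M/s\le4MQ_s$ along this sequence.\qed

\subsection{Proofs of Theorems~\ref{thm:cl}, \ref{thm:main} and~\ref{thm:poc}}\label{sec:pfmain}

\textit{Scaling.} Let $k^2=(L+\kappa)/2$. If $(X,Y)$ solves \eqref{eq:MV} with data
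$(V,\tilde b,\gamma')$, then $(k^{-1}X_{kt},Y_{kt})$ solves it with data
$(V(k\,\cdot),k\tilde b(k\,\cdot,k\,\cdot),k\gamma')$. The same holds for
\eqref{eq:PS}. Hessians and Lipschitz constants are multiplied by $k^2$. Under
\eqref{eq:low},
\[
\gamma':=\gamma/k\le\sqrt2\,c_*\frac{L-\kappa}{L+\kappa}.
\]
With $c_*=\gamma_0/\sqrt2$ we get $\gamma'\le\gamma_0$ and
$3H\gamma'\le(L-\kappa)/(L+\kappa)$. So the potential \eqref{eq:VA} of a network with
friction $\gamma'$ is transformed into one satisfying Assumption~\ref{ass:V}. It
therefore suffices to work with networks, with $\gamma\le\gamma_0$ and arbitrarily
small $\eps$. Fixed factors in front of $\eps$ and $1/\eps$ play no role.

\smallskip\noindent\textit{Two standard facts.} Each linear (that is,
distribution-independent) Langevin equation below has a force consisting of an
exponentially stable linear part and a bounded Lipschitz part.

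First, second moments are bounded in time, by variation of constants. In the
autonomous case the Krylov--Bogoliubov argument gives an invariant measure with
finite second moment. Every two-sided solution of a network equation with bounded
second moments satisfies \eqref{eq:driven}.

Second, by Girsanov's theorem all transition probabilities at positive times are
equivalent to non-degenerate Gaussian measures, and hence to each other. In the
autonomous case, Doob's theorem \cite[Theorem 4.2.1]{DZ} then shows that the
invariant measure is unique and that the law converges to it setwise from every
initial condition.

\begin{proof}[Proof of Theorem~\ref{thm:cl}]
Take a pair from Proposition~\ref{prop:amp} with $C(0)\ge2/\eps$. The stationary
solution of \eqref{eq:cl} is a driven solution with $w=0$. By (R1)--(R3), along the
realising sequence $\E x_1\to0$ and $\liminf\E|x_1|^2\ge2C(0)$. So eventually
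$\re x_1$ or $\im x_1$ has variance at least $1/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Let $\psi(z)=\frac12|z|^2\vartheta(|z|/\Lambda)$ and $f=\nabla\psi$. Then
$f(e^{i\theta}z)=e^{i\theta}f(z)$, and $f$ tends to the identity in Gaussian $L^2$ as
$\Lambda\to\infty$. By the expansion \eqref{eq:xi} with $p=1$, we can fix $\Lambda$
such that
\begin{equation}\label{eq:f}
\big|\E[f(Z)\overline{f(Z')}]-c\big|\le\frac{|c|}{4M_0}\qquad\text{for all }|c|\le1 .
\end{equation}
Now take a pair from Proposition~\ref{prop:amp} with $Q$ large. Choose
$\alpha\in\CC$ with $|\alpha|=1$ and $\alpha\int R\bar c=Q$. For small $\tau>0$ put
$F(z)=\tau\alpha\sigma f(z/\sigma)$, so that $|F|\le1$.

For a network of the realising sequence, let $\pi_0$ and $\pi_1$ be the invariant
measures for the inputs $w=0$ and $w=F(x_1)$. Put
$m_j=\int\psi(x_1/\sigma)\,\rmd\pi_j$. In the following $O$-terms the constants may
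depend on the pair. By (R3), $m_0=\E\psi(\zeta_0/\sigma)+O(\mathsf e)$. In the second
stationary solution, $\E|w-F(\zeta)|=O(\tau^2+\mathsf e)$. Taylor expansion therefore
gives
\[
m_1-m_0=\tau\int_0^\infty\E\big\langle f(\zeta_t/\sigma),\,\alpha R(t)f(\zeta_0/\sigma)\big\rangle\,\rmd t
+O(\tau^2+\mathsf e).
\]
By (R2) and \eqref{eq:f}, the integral converges along the sequence to a number that
is at least
\[
\re\Big(\alpha\int R\bar c\Big)-\frac1{4M_0}\int|R||c|\ \ge\ \frac34Q .
\]
Choosing first $\tau$ and then the network, we obtain $m_1-m_0\ge\tau Q/2$. In
particular $\pi_0\ne\pi_1$. Define
\[
\tilde b(x,z)=Ax+\frac{\psi(z_1/\sigma)-m_0}{m_1-m_0}\,\big(F(x_1),0,\dots,0\big).
\]
Integrating in $z$ against $\pi_0$ and $\pi_1$ reproduces the inputs $0$ and
$F(x_1)$, respectively. So both measures are invariant for \eqref{eq:MV}. The
Lipschitz constants of the second term in $x$ and in $z$ are at most
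$4\|\psi\|_\infty\|f'\|_\infty/Q$ and $2\|f\|_\infty^2/Q$. Since $\psi$ was fixed
before the pair, both are at most $\eps$ for large $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)} and Theorem~\ref{thm:poc}]
Take a pair with $|\hat R(\omega_*)|\ge1+1/\eps$ and a network with $\mathsf e\le1$.
Drive it by $w(t)=e^{i\omega_*t}$. By (N3), the process
$(T_{-\omega_*t}X_t,T_{-\omega_*t}Y_t)$ solves an autonomous equation with Lipschitz
coefficients. Its second moments are bounded, since $T_\theta$ is an isometry. It
therefore has an invariant measure $\mu_0$ with finite second moment.

Rotating back gives a driven solution whose law $\mu_t$ is the image of $\mu_0$ under
$T_{\omega_*t}\times T_{\omega_*t}$. This law is periodic, as the $k_j$ are rational,
and $\E x_1(t)=me^{i\omega_*t}$ for some $m\in\CC$. Since $\E\zeta_t=0$ and
$R*w=\hat R(\omega_*)w$, (R3) gives $|m|\ge1/\eps$. Now $w(t)=m^{-1}\E x_1(t)$. So
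$\mu_t$ is a non-constant periodic solution of \eqref{eq:MV} for
\[
\tilde b(x,z)=Ax+(m^{-1}z_1,0,\dots,0),
\]
which is linear and satisfies Assumption~\ref{ass:b}.

Consider \eqref{eq:PS} with this force. After an orthogonal change of the particle
index, its linear part consists of oscillators with coefficients $a_j$ and, for the
average of the roots, $a_1-m^{-1}$. All of them satisfy \eqref{eq:stable}. By the two
standard facts, $N^{-1}\sum_i\E x^i_1(t)$ converges to some $m_N\in\CC$ as
$t\to\infty$. Hence
\[
\limsup_{t\to\infty}\mathcal W_{1,\ell_N^1}(\mu_t^{\otimes N},\mu_t^N)
\ge\max_\theta|me^{i\theta}-m_N|\ge|m|\ge1/\eps .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:pos} and Proposition~\ref{prop:high}}\label{sec:pfpos}

Here all constants depend only on $\kappa,L,\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $\mathcal P_t$ be the semigroup of \eqref{eq:MV} for $\tilde b=0$, with Gibbs
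measure $\pi$. We use the following known estimate for the relative entropy:
\begin{equation}\label{eq:ent}
\operatorname{Ent}(\delta_z\mathcal P_t\,|\,\pi)\le Me^{-t/M}\,\mathcal W_2(\delta_z,\pi)^2,
\qquad t\ge1,\ z\in\R^{2d}.
\end{equation}
It combines entropic hypocoercivity \cite{Vi}, in the dimension-free form of
\cite{Mo17,GM}, with the regularisation estimate of \cite{GW}.

For $\eps\le\kappa/4$ the map $x\mapsto\nabla V(x)-\tilde b(x,x)$ is strongly
monotone, so it has a zero. After a translation, and after moving a constant force
into $V$, we may assume $V(0)=0$ and $\nabla V(0)=\tilde b(0,0)=0$. The function
$\mathcal E(x,y)=V(x)+\frac14|y|^2+\frac14|y+\gamma x|^2$ is comparable to
$|x|^2+|y|^2$. For a solution $\mu$ put $h^\mu_t=\int\tilde b(\cdot,z)\mu^x_t(\rmd z)$.
Let $\mathcal L_t$ and $\mathcal Q^\mu_{s,t}$ be the generator and the transition
kernel of the linear dynamics with this force. There is $\beta>0$ such that, for
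$\eps$ below a dimension-free constant,
\begin{equation}\label{eq:lyap}
\mathcal L_t\mathcal E=-\frac\gamma2\big(|y|^2+x\cdot\nabla V\big)
+h^\mu_t\cdot\Big(y+\frac\gamma2x\Big)+\gamma d
\le-2\beta\mathcal E+\beta\mu_t(\mathcal E)+\gamma d .
\end{equation}
So every solution enters the set
$\mathcal M=\{\mu:\mu(\mathcal E)\le2\gamma d/\beta\}$ and stays there.

Let $\mu,\nu$ be two solutions in $\mathcal M$, and put
$W=(\beta\mathcal E/(32\gamma d))^{1/2}$. By \eqref{eq:lyap},
\[
\mathcal Q^\mu_{s,t}W^2\le e^{-2\beta(t-s)}W^2+\tfrac1{16},\qquad
\mathcal Q^\mu_{s,t}W\le e^{-\beta(t-s)}W+\tfrac14 .
\]
For a signed measure $\varsigma$ write $\|\varsigma\|_1=|\varsigma|(\R^{2d})$ and
$\|\varsigma\|_W=\int(1+W)\,\rmd|\varsigma|$. If $W(z)\le2$, then
$\mathcal W_2(\delta_z,\pi)^2\le Md$. By \eqref{eq:ent} and Pinsker's inequality,
there is $T\le M\log(2d)$ with $e^{-\beta T}\le1/2$ and
$\|\delta_z\mathcal P_T-\pi\|_1\le1/4$ for all such $z$. For the same $z$, Girsanov's
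theorem gives
\[
\operatorname{Ent}(\delta_z\mathcal Q^\mu_{s,s+T}\,|\,\delta_z\mathcal P_T)
\le\frac1{4\gamma}\int_s^{s+T}\E|h_t^\mu(X_t)|^2\rmd t\le M\eps^2dT\le M\bar c^{\,2}.
\]
For small $\bar c$ we get $\|\delta_z\mathcal Q^\mu_{s,s+T}-\pi\|_1\le1/2$.

We now argue as in \cite{HM}. Let $u=W(z)+W(z')$. Then
$\|(\delta_z-\delta_{z'})\mathcal Q^\mu_{s,s+T}\|_W$ is at most $\frac32+\frac u2$ if
$u\le2$, and at most $\frac52+\frac u2$ otherwise. In both cases it is at most
$\frac78(2+u)$. Thus $\mathcal Q^\mu_{s,s+T}$ contracts $\|\cdot\|_W$ by the factor
$7/8$ on measures of total mass zero.

Put $\Delta(t)=\|\mu_t-\nu_t\|_W$, which is bounded. We have
$|h_t^\mu-h_t^\nu|\le\eps\mathcal W_1(\mu_t,\nu_t)\le M\eps\sqrt d\,\Delta(t)$. For
probability measures $\rho,\rho'$, the Cauchy--Schwarz inequality and the bound of
the squared Hellinger distance by the entropy give
\[
\|\rho-\rho'\|_W^2\le2\,(\rho+\rho')\big((1+W)^2\big)\operatorname{Ent}(\rho\,|\,\rho').
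\]
We apply this to $\nu_s\mathcal Q^\mu_{s,s+T}$ and $\nu_s\mathcal Q^\nu_{s,s+T}$ and
use Girsanov's theorem again. For small $\bar c$,
\[
\Delta(s+T)\le\tfrac78\Delta(s)+M\eps\sqrt{dT}\sup_{[s,s+T]}\Delta
\le\tfrac{15}{16}\sup_{[s,\infty)}\Delta .
\]
Hence $\Delta(t)\le M(15/16)^{t/T}$. Taking $\nu_t=\mu_{t+s}$ shows that $\mu_t$ is
Cauchy in $\mathcal W_1$. Its limit lies in $\mathcal M$. It is invariant, because
solutions depend $\mathcal W_1$-continuously on the initial law by Gr\"onwall's
inequality. Taking $\nu$ equal to this limit, and decreasing $\bar c$ if necessary,
completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
For $\alpha$ slightly below $\sqrt\kappa+\gamma/2$ we have
$(\alpha-\gamma/2)^2<\kappa<L<(\alpha+\gamma/2)^2$. So there is $\beta>0$ with
$\|\alpha^2+\gamma^2/4-\mathcal H\|\le(\gamma-2\beta)\alpha$ for every symmetric
matrix $\mathcal H$ with spectrum in $[\kappa,L]$. Couple two solutions
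synchronously. Put $Z=X-X'$, $P=Y-Y'+\gamma Z/2$ and $r^2=|P|^2+\alpha^2|Z|^2$. Write
$\nabla V(X)-\nabla V(X')=\mathcal HZ$, where $\mathcal H$ is an average of Hessians.
Then
\[
\frac12\frac{\rmd}{\rmd t}\E r^2
\le-\frac\gamma2\E r^2+\E\big[P\cdot(\alpha^2+\gamma^2/4-\mathcal H)Z\big]
+\eps\,\E\big[|P|(|Z|+\E|Z|)\big]
\le-\Big(\beta-\frac\eps\alpha\Big)\E r^2 .
\]
For $\eps<\alpha\beta$, Banach's fixed point theorem gives ergodicity in every
dimension.
\end{proof}

\end{document}
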